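# Imitating Stochastic Experts with One Call to Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning can be reduced to one reinforcement learning problem whose reward marks the demonstrated state-action pairs. The known guarantee needs a deterministic expert. We show that rewarding only the *last* action demonstrated in each state also imitates stochastic experts, in the sense that the learner's expected state-action distribution approaches the expert's. If the expert randomizes in $m\ge1$ of the $|S|$ states and mixes in time $\tau$, then $\tilde O(m|S|\tau^2/\eta^2)$ demonstrated steps give total variation error $\eta$. We prove a lower bound, matching up to a logarithm, for every reduction that builds a binary reward from the demonstration.

## 1 Introduction

Reinforcement learning (RL) needs a reward, and good behavior is often easier to demonstrate than to score. Imitation learning therefore starts from a record of an expert's actions. Adversarial methods use this record to update a reward and a policy in alternation. A simpler approach rewards the demonstrated state-action pairs and calls an RL solver once (Wang et al., 2019).

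Ciosek (2022) analyzed this reduction under the name ILR. Suppose that the expert is deterministic, and that both expert and learner induce irreducible aperiodic chains. Then $O((|S|+\log(1/\delta))\tau_{\rm mix}^3/\eta^2)$ demonstrated steps give total variation error $\eta$ with probability $1-\delta$.

That paper argues that determinism cannot be relaxed, because every reward has a deterministic optimal policy. The argument does rule out closeness of each individual output to a stochastic expert. However, the reward is built from random data, so the output is random too. It can still match the expert's expected performance on every reward at once.

**Contributions.** We obtain such a guarantee for stochastic experts, keeping the environment, the binary stationary reward and the single solver call. We also remove aperiodicity and the ergodicity assumption on the learner, and allow an inexact solver. We then show that the sample size is optimal among binary reductions, up to a logarithm. For deterministic experts, the same analysis improves the original high-probability bound by a factor of order $\tau_{\rm mix}/\eta$. The results are stated in Section 3 and proved in Section 4.

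## 2 Preliminaries

**Markov Decision Process.** We consider an average-reward MDP with finite state set $S$, where $|S|\ge2$, finite action set $A$, transition model $T$ and a fixed initial state. A stationary policy $\pi$ induces a transition matrix $P_\pi$. Its limiting (Cesàro) state-action distribution from the initial state is $\rho^\pi$, with state marginal $\rho_S^\pi$.

Measures are row vectors and $e_x$ is the point mass at $x$. We write $v(h)=\sum_s v(s)h(s)$ and $\operatorname{sp}(h)=\max h-\min h$.

**Expert Dataset.** The demonstration is a trajectory $(s_t,a_t)_{t=1}^N$ of a stationary policy $\pi_E$, started anywhere. We abbreviate $P=P_{\pi_E}$, $\rho^E=\rho^{\pi_E}$ and $\nu=\rho^E_S$. Let $Q$ be the set of states in which $\pi_E$ randomizes, and let $m=|Q|$.

**Imitation Learning.** The learner's distribution $\rho^I$ is random. We measure its error by

$$\|\mathbb E\rho^I-\rho^E\|_{\rm TV}=\max_{R:S\times A\to[0,1]}\big(\rho^E(R)-\mathbb E\,\rho^I(R)\big). \tag{1}$$

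This is the largest expected loss of extrinsic per-step reward. The expectation covers the demonstration and the algorithm's randomness.

**Markov Chains.** A stochastic matrix $K$ is *unichain* if it has one recurrent class. In that case, the equation $v(I-K)=e_x-e_y$ has a unique solution $v_{xy}$ with zero sum. Define the condition number

$$\kappa(K)=\max_{x,y}\tfrac12\|v_{xy}\|_1 .$$

For a chain $(X_t)_{t\geq 0}$, let $H_B=\min\{t\ge0:X_t\in B\}$. The next two lemmas are standard in nature and are proved in Appendix A.

**Lemma 1.** *Let $K$ be unichain with stationary distribution $\mu$, and put $\kappa=\kappa(K)$.*

1. *For zero-sum $v$, $\|v\|_1\le\kappa\|v(I-K)\|_1$. For every $h$, $\operatorname{sp}(h)\le\kappa\operatorname{sp}((I-K)h)$.*
2. *If $K$ is irreducible and aperiodic, with $1/4$-mixing time $\tau_{\rm mix}$, then $\kappa\le2\tau_{\rm mix}$.*
3. *If $J$ is independent of the chain and uniform on $\{0,\dots,k-1\}$, the law of $X_J$ is within $\kappa/k$ of $\mu$ in total variation.*
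4. *From any start, $\mathbb EH_B\le\kappa/\mu(B)$. For an integer $L\ge2\kappa/\mu(B)$, the probability that $kL$ consecutive states avoid $B$ is at most $2^{-k}$.*

**Lemma 2.** *Let $f$ be a deterministic policy with $P_f$ unichain. Every stationary policy $\pi$ satisfies*

$$\|\rho^\pi-\rho^f\|_{\rm TV}\le(1+\kappa(P_f))\,\rho^\pi\{(s,a):a\ne f(s)\}.$$

**Spanning Trees.** A tree rooted at $x$ is a map $\theta:S\setminus\{x\}\to S$ whose iterates lead every state to $x$. Put

$$z_x(K)=\sum_{\theta\text{ rooted at }x}\ \prod_{s\ne x}K(s,\theta(s)),\qquad Z(K)=\sum_xz_x(K).$$

We use three classical facts (Anantharam and Tsoucas, 1989; Aldous and Fill, 2002, Section 9.2; Pitman and Tang, 2018).

- **(T1)** $z_x(K)$ is the determinant of $I-K$ with row and column $x$ deleted.
- **(T2)** $Z(K)>0$ exactly when $K$ is unichain. Its stationary distribution is then $z_x(K)/Z(K)$.
- **(T3)** Let $(X_t)_{t\le0}$ be a stationary chain with irreducible matrix $K$. For $s\ne X_0$, let $\Theta(s)$ be the state following the last visit to $s$. Then $\Theta$ is a tree rooted at $X_0$, and $\Pr(X_0=x,\Theta=\theta)=\prod_{s\ne x}K(s,\theta(s))/Z(K)$.

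## 3 Imitation Learning from Last Actions

> **Algorithm 1: Last-Action ILR**
>
> **Require:** a demonstration of length $N\ge4$ and the environment.
>
> 1. Set $n=\lfloor N/2\rfloor$ and draw $J$ uniformly from $\{1,\dots,n\}$.
> 2. For each state visited at times $J,\dots,J+n-1$, put into $D$ the state-action pair from its last such visit.
> 3. Set $R_{\rm int}(s,a)=\mathbf 1\{(s,a)\in D\}$.
> 4. Return $\pi_I=\text{RL-Solver}(\text{environment},R_{\rm int})$.

**Algorithm.** The essential change to ILR is that a new action overwrites the one stored for its state. The random offset $J$ serves as a burn-in.

To see why the last action matters, consider two states. In the first, the expert stays or switches with equal probability. In the second, it always switches. It spends $2/3$ of its time in the first state, while the two corresponding deterministic policies spend $1$ and $1/2$. Drawing the stored action from $\pi_E$ would give mean $3/4$. In a stationary trajectory, however, the last action in the first state is "stay" with probability $1/3$, which gives exactly $2/3$.

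**Guarantee on Imitation Policy.** We make two assumptions.

**Assumption 1.** The expert chain is irreducible, and $\tau$ is a positive integer with $\kappa(P)\le\tau$.

**Assumption 2.** The solver is a possibly randomized map from an MDP and a reward to a stationary policy whose average reward from the initial state is within $\epsilon$ of optimal.

For an aperiodic expert, Lemma 1 permits $\tau=2\tau_{\rm mix}$. The algorithm needs neither $\tau$ nor $m$, and the solver may break ties arbitrarily.

**Proposition 1.** *Under Assumptions 1 and 2, let $\beta=4|S|\tau\lceil\log_2n\rceil/n+\epsilon$.*

*(a) For every expert,*

$$\|\mathbb E\rho^I-\rho^E\|_{\rm TV}\le5\sqrt{(m+1)\tau\beta}.$$

*In particular, the error is at most $\eta$ whenever*

$$\frac n{\lceil\log_2n\rceil}\ge\frac{200(m+1)|S|\tau^2}{\eta^2}\qquad\text{and}\qquad\epsilon\le\frac{\eta^2}{50(m+1)\tau}.$$

*(b) If also $\kappa(P_f)\le\tau$ for every unichain deterministic policy $f$ that uses only actions in the support of $\pi_E$, the bound improves to $3\tau\beta$.*

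*(c) If the expert is deterministic, then with probability at least $1-\delta$,*

$$\|\rho^I-\rho^E\|_{\rm TV}\le\frac{8\tau^2\,(|S|+\lceil\log_2(1/\delta)\rceil)}n+2\tau\epsilon .$$

*This part also holds for the original ILR, which rewards all demonstrated pairs.*

Part (a) is the main result. It does not depend on the number of actions or on the smallest action probability. Some averaging is necessary: if the expert is uniform on two actions everywhere, every deterministic policy is at distance at least $1/2$. With more data, the averaging can be confined to the algorithm's own randomness.

**Corollary 1.** *Suppose that length $N$ makes the bound in (a) at most $\eta$. Split a demonstration of length $kN$ into $k$ blocks, and run Algorithm 1 on one uniformly chosen block. If $k\ge(|S||A|+\log(1/\delta))/(2\eta^2)$, then with probability at least $1-\delta$,*

$$\big\|\mathbb E[\rho^I\mid\text{demonstration}]-\rho^E\big\|_{\rm TV}\le2\eta .$$

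**Optimality.** A *binary reduction* is any randomized map from demonstrations to rewards in $\{0,1\}^{S\times A}$, followed by one solver call.

**Proposition 2.** *Let $0<\eta\le10^{-4}$, and let $m\ge1$, $t\ge8$ and $k\ge\log_2(1/\eta)$ be integers. Fix a binary reduction that uses*

$$N\le10^{-7}\,mkt^2/\eta^2$$

*steps. There are an MDP with $1+2m+k$ states and three actions, an expert, and an exact solver for which $\|\mathbb E\rho^I-\rho^E\|_{\rm TV}>\eta$. The expert randomizes in $m$ states, and its chain is irreducible and aperiodic with $\tau_{\rm mix}\le24t$.*

Taking $k\ge m$ and $\tau=48t$ gives the lower bound $\Omega(m|S|\tau^2/\eta^2)$. Thus Proposition 1(a) is sharp in all four parameters, up to a logarithm, once $|S|$ exceeds a constant multiple of $\log(1/\eta)$. A single randomizing state already changes the rate from $1/\eta$ to $1/\eta^2$.

## 4 Proof

**Structure of Results.** Let $(s_t,a_t)_{t\le0}$ be a stationary expert trajectory with an infinite past. Let $F(s)$ be the action at its last visit to $s$. We compare the learner with this random deterministic policy. Section 4.1 shows that $F$ matches the expert exactly on average. Section 4.2 bounds its expected condition number, and Section 4.3 bounds its intrinsic reward. Section 4.4 deduces Proposition 1, and Section 4.5 proves Proposition 2.

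### 4.1 Last Actions Preserve the Expert Distribution

Write $w(f)=\prod_s\pi_E(f(s)\mid s)$.

**Lemma 3.** *We have $\Pr(F=f)=w(f)Z(P_f)/Z(P)$. The matrix $P_F$ is almost surely unichain, and $\mathbb E\rho^F=\rho^E$.*

*Proof.* Given all the states, the actions are independent. The action $a_0$ has law $\pi_E(\cdot\mid s_0)$. For $t<0$, the action $a_t$ equals $a$ with probability

$$\pi_E(a\mid s_t)\,T(s_{t+1}\mid s_t,a)/P(s_t,s_{t+1}).$$

Multiply these probabilities over the last visits and apply (T3). The denominators cancel, giving

$$\Pr(s_0=x,\Theta=\theta,F=f)=\frac{w(f)}{Z(P)}\prod_{s\ne x}P_f(s,\theta(s)).$$

Summing over trees gives $\Pr(s_0=x,F=f)=w(f)z_x(P_f)/Z(P)$. Summing over $x$ gives the law of $F$.

By (T2), $P_F$ is almost surely unichain, and the conditional law of $s_0$ given $F$ is $\rho_S^F$. Since $a_0=F(s_0)$, the conditional law of $(s_0,a_0)$ is $\rho^F$. Its unconditional law is $\rho^E$. ∎

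### 4.2 The Last-Action Policy Is Stable on Average

Fixing one action per state can make a chain arbitrarily slow. The factor $Z(P_f)$ in Lemma 3 makes such policies correspondingly unlikely. We first express this through hitting times.

**Lemma 4.** *Let $K$ be unichain with stationary distribution $\mu$. For $q\in S$, let $b_{K,q}$ be the unique solution of*

$$(I-K)b=\mu(q)-\mathbf 1_q,\qquad b(q)=0. \tag{2}$$

*Then $b_{K,q}\ge0$. Moreover, for all $q,y,a$,*

$$\mathbb E\big[b_{P_F,q}(y)\mathbf 1\{F(q)=a\}\big]\le\pi_E(a\mid q)\,b_{P,q}(y).$$

*Proof.* Delete row and column $q$ from $I-K$. Let $\zeta_y(K)$ be the sum of row $y$ of the adjugate of the resulting matrix, and put $\zeta_q=0$. For irreducible $K$, the equations for mean hitting times, together with (T1) and (T2), give

$$b_{K,q}(y)=\mu(q)\,\mathbb E_yH_{\{q\}}=\zeta_y(K)/Z(K).$$

Irreducible matrices are dense among stochastic matrices. By continuity, $\zeta_y\ge0$ on all stochastic matrices, and $\zeta/Z$ solves (2) whenever $Z>0$.

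The polynomial $\zeta_y$ is affine in each row and does not involve row $q$. Under the product law $w$, the rows of $P_f$ are independent, and their means are the rows of $P$. By Lemma 3, the expectation in the statement equals

$$\sum_{\substack{f:\,f(q)=a\\Z(P_f)>0}}\frac{w(f)\zeta_y(P_f)}{Z(P)}\le\sum_{f:\,f(q)=a}\frac{w(f)\zeta_y(P_f)}{Z(P)}=\pi_E(a\mid q)\frac{\zeta_y(P)}{Z(P)}.\qquad∎$$

Lemma 4 concerns a fixed starting state, whereas the maximizing states in $\kappa(P_F)$ depend on $F$. The next lemma handles this dependence, at a cost of $O(\tau)$ per randomizing state.

**Lemma 5.** $\mathbb E\,\kappa(P_F)\le(10+18m)\tau$.

The proof is in Appendix A.

### 4.3 The Last-Action Policy Earns High Intrinsic Reward

Let $U$ be the set of states not visited at times $-n+1,\dots,0$.

**Lemma 6.** $\mathbb E\,\rho^F_S(U)\le4|S|\tau\lceil\log_2n\rceil/n$.

*Proof.* Although $F$ and $U$ are dependent, Lemma 3 gives

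$$\mathbb E[\rho_S^F(x)\mathbf 1\{x\in U\}]\le\min\{\nu(x),\Pr(x\in U)\}.$$

Put $k=\lceil\log_2n\rceil$ and $L=\lfloor n/k\rfloor\ge n/(2k)$. If $\nu(x)<2\tau/L$, the minimum is at most $4\tau k/n$. Otherwise, Lemma 1(4) bounds it by $2^{-k}\le1/n$. Sum over $x$. ∎

### 4.4 Combining the Lemmas

*Proof of Proposition 1.* By Lemma 1(3), the law of $s_J$ is within $\tau/n$ of $\nu$. Replacing the algorithm's window by a stationary window therefore changes $\mathbb E\rho^I$ by at most $\tau/n$ in total variation. We make this replacement, using times $-n+1,\dots,0$ of the trajectory that defines $F$.

Now $D=\{(s,F(s)):s\notin U\}$, so $F$ earns intrinsic reward $1-\rho_S^F(U)$. Assumption 2 implies

$$\alpha:=\rho^I\{(s,a):a\ne F(s)\}\le1-\rho^I(D)\le\rho_S^F(U)+\epsilon. \tag{3}$$

Hence $\mathbb E\alpha\le\beta$ by Lemma 6. By Lemma 2,

$$\|\rho^I-\rho^F\|_{\rm TV}\le\min\{1,(1+\kappa(P_F))\alpha\}\le\sqrt{(1+\kappa(P_F))\alpha}.$$

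Lemma 3, the Cauchy–Schwarz inequality and Lemma 5 now give

$$\|\mathbb E\rho^I-\rho^E\|_{\rm TV}\le\mathbb E\|\rho^I-\rho^F\|_{\rm TV}\le\sqrt{18(m+1)\tau\beta}.$$

Part (a) is trivial if $\beta>1$. Otherwise $\tau/n\le\beta/8\le\sqrt\beta/8$, and (a) follows because $\sqrt{18}+1/8<5$.

Under the hypothesis of (b), $1+\kappa(P_F)\le2\tau$ almost surely. The total error is then at most $2\tau\beta+\tau/n\le3\tau\beta$.

For (c), we use the actual window, and $U$ denotes the states it misses. Inequality (3) holds with $F=\pi_E$, so Lemma 2 gives

$$\|\rho^I-\rho^E\|_{\rm TV}\le2\tau(\nu(U)+\epsilon).$$

Put $k=|S|+\lceil\log_2(1/\delta)\rceil$. The claim is trivial for $n<k$, so let $L=\lfloor n/k\rfloor\ge n/(2k)$. By Lemma 1(4), each set of mass at least $2\tau/L$ is missed with probability at most $2^{-k}$. A union bound over at most $2^{|S|}$ sets gives $\nu(U)\le4\tau k/n$ with probability at least $1-\delta$. Using the whole demonstration only shrinks $U$, so the argument also covers the original ILR. ∎

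### 4.5 Binary Rewards Cannot Do Better

We construct two environments with identically distributed demonstrations. A binary reward that works in the first lets an exact solver concentrate on a few states in the second.

*Proof of Proposition 2.* Put $p=32\eta/(mt)$ and $r=8p$, so that $rt\le0.03$. The states are a hub $o$, wells $u_1,\dots,u_m$, gates $g_1,\dots,g_m$ and pits $x_1,\dots,x_k$. Both expert and learner start at $o$. For labels $\sigma\in\{0,1,2\}^k$, define environments $M_0$ and $M_1$ as follows.

| State | Action | Next state |
|---|---|---|
| $o$ | any | each $u_i$ with probability $p$, otherwise $o$ |
| $u_i$ | 0 | $o$ |
| $u_i$ | 1 | $g_i$ with probability $r$, otherwise $u_i$ |
| $u_i$ | 2 | $g_i$ |
| $g_i$ | 0 | a uniform pit with probability $8/t$, otherwise $o$ |
| $g_i$ | 1 or 2 | $g_i$ in $M_0$, and $u_i$ in $M_1$ |
| $x_j$ | $\sigma_j$ | $o$ with probability $1/t$, otherwise $x_j$ |
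| $x_j$ | other | $x_j$ |

The expert plays $0$ at the hub and gates, and $\sigma_j$ at $x_j$. At each well it plays $0$ with probability $1/t$ and $1$ otherwise. Its chain is irreducible, aperiodic and the same in both environments.

*Step 1: the expert.* The mean time to reach the hub is at most $3t$. From any start, the chain is therefore at the hub at time $24t$ with probability at least $1-1/8-24tmp\ge3/4$. Hence $\nu(o)\ge3/4$ and $\tau_{\rm mix}\le24t$. Flow balance at a well gives

$$\rho^E(u_i,1)=\frac{(1-1/t)\,\nu(o)\,p}{1/t+(1-1/t)r}\in\Big[\frac{16\eta}m,\frac{32\eta}m\Big]. \tag{4}$$

Each step at the hub starts an independent excursion. It enters at most one pit, and does so with probability at most $mp\cdot rt\cdot8/t=64mp^2$. The number of visited pits is thus dominated by a binomial variable with mean $64mp^2N\le k/100$. By the Chernoff bound, it is at least $k/2$ with probability at most $(2e/100)^{k/2}\le2^{-k}\le\eta$.

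*Step 2: most rewards are good.* Suppose, for a contradiction, that the reduction has error at most $\eta$ for every $\sigma$, both environments and every exact solver. Draw $\sigma$ uniformly.

Call a state-action pair a *trap* if it loops with probability one in $M_0$. If a trap is rewarded, an exact solver for $M_0$ may reach it and stay forever. The expert never uses traps, so a trap is rewarded with probability at most $\eta$.

Given the demonstration and the reward, the labels of unvisited pits remain uniform. A rewarded action at such a pit is a trap with conditional probability $2/3$. Hence the probability of rewarding any action at an unvisited pit is at most $2\eta$.

Call a reward *good* if it rewards no trap and at least half of the pits have no rewarded action. Together with Step 1, these bounds show that the reward is good with probability at least $1-4\eta$.

*Step 3: optimal policies in $M_0$.* Fix a good reward. Let $c=1-R_{\rm int}$, and let $\lambda$ be the optimal average cost. Call a deterministic policy *proper* if it cannot reach a trap from the hub. Any other deterministic policy is eventually trapped and has cost $1$, so some proper policy is optimal.

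By a fixed rule, choose an optimal proper policy $f$ for which $W=\{i:f(u_i)=1\}$ has minimum size. For $i\in W$, let $G_i$ be the expected sum of $c-\lambda$ from $g_i$ until the hub is reached. Goodness gives

$$G_i=c(g_i,0)-\lambda+8\Big(\frac1k\sum_jc(x_j,\sigma_j)-\lambda\Big)\ge4-9\lambda .$$

The expected sum of $c-\lambda$ over a hub-to-hub cycle is zero under $f$. Changing $f(u_i)$ to $2$ or to $0$ keeps the policy proper. By optimality and minimality, either change makes that sum strictly positive. Therefore

$$\frac{c(u_i,1)-\lambda}r<1-\lambda\qquad\text{and}\qquad\frac{c(u_i,1)-\lambda}r+G_i<1-\lambda .$$

Since $c$ is binary, the first inequality forces $c(u_i,1)=0$. The second then gives $3<\lambda(1/r+8)\le3\lambda/r$. Thus

$$i\in W\quad\Longrightarrow\quad c(u_i,1)=0\ \text{ and }\ \lambda>r. \tag{5}$$

For $i\in W$, flow balance gives $\rho^f(u_i,1)\le p/r=1/8$. Apply the assumed guarantee to a solver that returns $f$ on good rewards, and to the set of all pairs $(u_i,1)$. By (4),

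$$\mathbb E\big[\mathbf 1\{\text{good}\}\min\{1,|W|/8\}\big]\ge16\eta-\eta-4\eta=11\eta. \tag{6}$$

*Step 4: optimal policies in $M_1$.* Suppose the reward is good and $W\ne\emptyset$. A recurrent class of a deterministic policy in $M_1$ has one of three forms.

- It contains the hub. Its gates then use action $0$, so it is also the class of a proper policy in $M_0$. Its cost is at least $\lambda>r$.
- It is a trap at a pit, with cost $1$.
- It is $\{u_i,g_i\}$. Its gate action is unrewarded, so its cost is at least $r/(1+r)$.

For any $i\in W$, consider a policy that plays $1$ at $u_i$ and $g_i$, and $0$ at the other wells. By (5), it has cost $r/(1+r)$, so it is optimal. It puts mass $1/(1+r)$ on $(u_i,1)$.

For $V\subseteq\{1,\dots,m\}$, take an exact solver that returns such a policy with $i\in W\cap V$ whenever the reward is good and this intersection is nonempty. Draw $V$ independently, including each index with probability $1/8$. Then

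$$\Pr(W\cap V\ne\emptyset\mid W)\ge(1-1/e)\min\{1,|W|/8\}.$$

Since $(1-1/e)/(1+r)\ge1/2$, inequality (6) shows that the learner's mean mass on $\{(u_i,1):i\in V\}$ is at least $5.5\eta$. By (4), the expert's mean mass there is at most $4\eta$. Some fixed $\sigma$ and $V$ therefore give error greater than $\eta$, a contradiction. ∎

## 5 Related Work

**Support Rewards.** The reduction is due to Wang et al. (2019), and the theorem we extend is Proposition 1 of Ciosek (2022). We follow that paper's plan of exhibiting a policy with high intrinsic reward and then converting agreement into closeness. Our Lemma 2 plays the role of its Lemma 7. Smith et al. (2023) treat batch solvers, with deterministic experts and the same order of demonstration complexity as Ciosek.

**Behavioral Cloning.** For stochastic experts in episodic MDPs with horizon $H$, Rajaraman et al. (2020) prove expected suboptimality $O(|S|H^2\log N/N)$ from $N$ episodes. Criterion (1) is the average-reward form of their criterion. The idea of charging the expected error only to unvisited states, which avoids dependence on $|A|$, is also theirs. Their learner outputs a stochastic policy directly, so Proposition 2 does not constrain learners of that kind.

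**Mixtures of Deterministic Policies.** Apprenticeship learning obtains a mixture of policies through repeated solver calls (Abbeel and Ng, 2004). Decomposing an occupancy measure into those of deterministic policies is classical; see Feinberg and Rothblum (2012) for total-reward MDPs. Lemma 3 samples such a decomposition from the trajectory alone.

**Spanning Trees and Perturbation.** Last-exit trees come from Anantharam and Tsoucas (1989) and are closely related to the algorithm of Broder (1989) and Aldous (1990). Lemma 3 is their identity with actions attached to the edges. The determinant formula in Lemma 4 is known, and the potential used for Lemma 5 is modeled on Kemeny's constant; see Pitman and Tang (2018) for both. The condition number $\kappa$ is due to Seneta (1991). Skorski (2020) also controls missing mass through hitting times.

## 6 Conclusions

One RL call with a stationary binary reward can reproduce the expected performance of a stochastic expert on all bounded rewards. Keeping the last action in each state achieves this with $\tilde O(m|S|\tau^2/\eta^2)$ demonstrated steps. In the range of Proposition 2, no binary reduction that works with every exact solver improves on this by more than a logarithm. We leave open whether real-valued rewards can do better, and we do not claim that the sample size in Corollary 1 is optimal.

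## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
- D. Aldous. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.*, 1990.
- D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.
- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 1989.
- A. Broder. Generating random spanning trees. FOCS, 1989.
- K. Ciosek. Imitation learning by reinforcement learning. ICLR, 2022. arXiv:2108.04763.
- E. Feinberg and U. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*, 2012.
- J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli*, 2018.
- N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
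- E. Seneta. Sensitivity analysis, ergodicity coefficients, and rank-one updates for finite Markov chains. In *Numerical Solution of Markov Chains*, 1991.
- M. Skorski. Missing mass concentration for Markov chains. arXiv:2001.03603, 2020.
- M. Smith, L. Maystre, Z. Dai and K. Ciosek. A strong baseline for batch imitation learning. arXiv:2302.02788, 2023.
- R. Wang, C. Ciliberto, P. Amadori and Y. Demiris. Random expert distillation: imitation learning via expert policy support estimation. ICML, 2019.

## A Additional Proofs

*Proof of Lemma 1.* (1) A zero-sum vector $u$ is a nonnegative combination of vectors $e_x-e_y$ with total weight $\|u\|_1/2$. Applying this to $u=v(I-K)$ gives the first inequality. The second follows from $h(x)-h(y)=v_{xy}((I-K)h)$.

(2) We have $v_{xy}=\sum_{j\ge0}(e_x-e_y)K^j$. The largest total variation distance between two rows of $K^j$ is submultiplicative, and is at most $1/2$ at $j=\tau_{\rm mix}$. Hence $\kappa\le\sum_j2^{-\lfloor j/\tau_{\rm mix}\rfloor}=2\tau_{\rm mix}$.

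(3) The vector $v=k^{-1}\sum_{j<k}e_xK^j-\mu$ satisfies $v(I-K)=(e_x-e_xK^k)/k$. Apply part 1.

(4) Solve $(I-K)h=\mu(B)-\mathbf 1_B$. Part 1 gives $\operatorname{sp}(h)\le\kappa$, and optional stopping gives $\mu(B)\mathbb E_xH_B=h(x)-\mathbb E_xh(X_{H_B})\le\kappa$. By Markov's inequality, each block of $L$ states avoids $B$ with conditional probability at most $1/2$. ∎

*Proof of Lemma 2.* Let $\alpha=\rho^\pi\{(s,a):a\ne f(s)\}$. Invariance of $\rho^\pi_S$ gives

$$(\rho_S^\pi-\rho_S^f)(I-P_f)=\sum_{s,a}\rho^\pi(s,a)\big(T(\cdot\mid s,a)-T(\cdot\mid s,f(s))\big).$$

The right side has $\ell_1$ norm at most $2\alpha$. By Lemma 1(1), the state marginals are within $\kappa(P_f)\alpha$ in total variation. Replacing each action by $f(s)$ moves mass $\alpha$, and the triangle inequality finishes the proof. ∎

*Proof of Lemma 5.* If $m=0$, then $P_F=P$. Assume $m\ge1$.

For nonempty $B\subseteq S$, consider the functions $\phi$ satisfying

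$$\phi=0\text{ on }B,\qquad0\le\phi\le8\tau,\qquad\phi\le1+P\phi .$$

Their pointwise supremum $\phi_B$ satisfies the same constraints. By maximality, $\phi_B=\min\{8\tau,1+P\phi_B\}$ outside $B$. Thus, outside $B$, we have $0\le(I-P)\phi_B\le1$, with value $1$ wherever $\phi_B<8\tau$.

Put $\phi=\phi_Q$ and $\ell(q,a)=1+\sum_sT(s\mid q,a)\phi(s)$. For $f$ with $\Pr(F=f)>0$, define

$$\ell_f(s)=\ell(s,f(s))\mathbf 1\{s\in Q\},\qquad\Psi_f=\sum_{q\in Q}\ell_f(q)\,b_{P_f,q}\ge0.$$

The matrices $P_f$ and $P$ have the same rows outside $Q$. The lemma follows by combining three inequalities.

*Step 1: $\mathbb E\,\nu(\Psi_F)\le9m\tau$.* Fix $q\in Q$, and put $\psi=\phi_{\{q\}}\ge\phi$ and $l=1+(P\psi)(q)$. Then $\sum_a\pi_E(a\mid q)\ell(q,a)\le l$.

The function $(I-P)\psi+l\mathbf 1_q$ takes values in $[0,1]$. By (2), it differs by a constant from $(I-P)h$, where $h=\psi-l\,b_{P,q}$. Lemma 1(1) gives $\operatorname{sp}(h)\le\tau$. Since $h(q)=0$, we obtain $l\,b_{P,q}=\psi-h\le9\tau$.

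Lemma 4 now gives $\mathbb E[\ell_F(q)b_{P_F,q}(y)]\le9\tau$ for every $y$. Sum over $q$ and average over $y\sim\nu$.

*Step 2: $\kappa(P_f)\le2\tau+\max\Psi_f$.* Let $v$ have zero sum and satisfy $v(I-P_f)=e_x-e_y$. Exchanging $x$ and $y$ if needed, assume that $B=\{v>0\}$ has $\nu(B)\le1/2$.

Let $\chi(s)=\mathbb E_sH_{B^c\cup Q}$, computed under the expert chain. Lemma 1(4) gives $\chi\le2\tau$. Hence $\chi$ satisfies the constraints defining $\phi$, so $\chi\le\phi$. On $B\setminus Q$ we have $(I-P_f)\chi=1$. On $Q$ we have $(I-P_f)\chi=-P_f\chi\ge1-\ell_f$.

The positive part of $v$ satisfies $v_+\le v_+P_f+e_x$. Pairing with $\chi$ gives

$$v_+(1-\ell_f)\le v_+((I-P_f)\chi)\le\chi(x)\le2\tau .$$

Pairing (2) with $v$ gives $v(q)=b_{P_f,q}(y)-b_{P_f,q}(x)$, so $v_+(q)\le b_{P_f,q}(y)$. Therefore

$$\tfrac12\|v\|_1=\|v_+\|_1\le2\tau+v_+(\ell_f)\le2\tau+\Psi_f(y).$$

*Step 3: $\max\Psi_f\le8\tau+2\nu(\Psi_f)$.* Let $C=\{\phi=8\tau\}$ and $g=(I-P_f)\phi+\ell_f$. Then $g\le1$, with equality outside $C$. Put $\gamma=\rho_S^f(\ell_f)=\rho_S^f(g)\le1$ and $u=\Psi_f-\phi$. By (2),

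$$(I-P_f)\Psi_f=\gamma-\ell_f,\qquad(I-P_f)u=\gamma-g .$$

Suppose first that no maximizer of $u$ lies in $C$. At each maximizer, $0\le(I-P_f)u=\gamma-1\le0$. Hence $\gamma=1$, and the maximizers form a closed set for $P_f$. Now $(I-P_f)u\ge0$ everywhere, so the minimizers also form a closed set. Both sets contain the unique recurrent class, so $u$ is constant. Then $\operatorname{sp}(\Psi_f)\le8\tau$, which proves the claim in this case.

Otherwise, some $x\in C$ maximizes $u$. It also maximizes $\phi$, and hence $\Psi_f$. Run the expert chain from $x$. Take an independent $J$ uniform on $\{0,\dots,4\tau-1\}$, and let $\xi=\min\{J,H_Q\}$, so that $\mathbb E\xi\le2\tau$. Both $h=\phi$ and $h=\Psi_f$ satisfy $(I-P)h\le1$ outside $Q$. Optional stopping therefore gives

$$h(x)\le2\tau+\mathbb Eh(X_\xi).$$

For $h=\phi$, this implies $8\tau\le2\tau+8\tau\Pr(H_Q>J)$, so $\Pr(H_Q\le J)\le1/4$. For $h=\Psi_f$, using also Lemma 1(3), it gives

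$$\Psi_f(x)\le2\tau+\tfrac14\Psi_f(x)+\mathbb E\Psi_f(X_J)\le2\tau+\tfrac12\Psi_f(x)+\nu(\Psi_f).$$

Thus $\max\Psi_f\le4\tau+2\nu(\Psi_f)$, which completes Step 3.

Together, the three steps give $\mathbb E\kappa(P_F)\le10\tau+18m\tau$. ∎

*Proof of Corollary 1.* Let $\mu_i$ be the mean of $\rho^I$ over the algorithm's randomness when it is run on block $i$. Then $\mathbb E[\rho^I\mid\text{demonstration}]=k^{-1}\sum_i\mu_i$.

Fix $M\subseteq S\times A$. Proposition 1 allows any starting state for the demonstration. Hence the conditional mean of $\mu_i(M)\in[0,1]$ given the earlier blocks is at least $\rho^E(M)-\eta$. The Azuma–Hoeffding inequality gives

$$\Pr\Big(\frac1k\sum_i\mu_i(M)<\rho^E(M)-2\eta\Big)\le e^{-2k\eta^2}.$$

A union bound over the $2^{|S||A|}$ sets $M$ completes the proof. ∎
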